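# Sharp Error Bounds from Random Projections of Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalisation error of a function class can be bounded by the distortion it suffers under a random projection plus the complexity of a low dimensional auxiliary class. We show that adding these terms loses polynomial factors, and give a bound that uses all projection dimensions together. It needs no additional assumptions, and replaces the distortion by a smaller integral. For halfspaces, this integral is the exact worst-case error, up to absolute constants, for every rate of decay of the distortion. For parametric auxiliary classes, it turns the sum of the two terms into their product, up to an unavoidable logarithmic factor. We also prove a converse: for every class closed under linear contractions of the input, the same product is a lower bound on the worst-case error. In particular, any such class with a dimension-free error bound of order $N^{-1/2}$ satisfies a Johnson–Lindenstrauss lemma.

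## Introduction

A high dimensional problem can be learnable from a small sample when its geometry is favourable. One way to detect such geometry, without naming it in advance, is to measure how much the loss changes when the inputs are randomly projected. Kabán (2019, Theorem 4) turned this idea into a uniform bound. For losses in $[0,1]$ and a fixed projection dimension $k$, with probability at least $1-2\delta$, every function $g$ in the loss class satisfies

$$E[g]\le \hat E[g]+2\mathcal C_{k,1}+2E_R\hat{\mathcal R}_N(\mathcal G_R)+3\sqrt{\frac{\log(1/\delta)}{2N}}.\tag{1}$$

Here $\mathcal C_{k,1}$ is the distortion, or data-complexity, and $\mathcal G_R$ is an auxiliary class on the projected inputs. Kabán and Reeve (2024) develop this framework further, with bounds of the same additive type.

In (1) the distortion is paid in full, as a bias. If it decays as $k^{-1/2}$ and the Rademacher term is of order $\sqrt{k/N}$, the best choice of $k$ gives only $N^{-1/4}$. This raises two questions. What is the best guarantee that compressibility can provide? And must a class that generalises well be compressible?

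For the first question, we describe the residual left by one projection using a projection of higher dimension, and repeat. The resulting bound (Theorem 3) recovers (1) up to a constant. Up to logarithms, it improves the rate $N^{-1/4}$ above to $N^{-1/3}$, and to $N^{-1/2}$ when the distortion is measured in root mean square. Theorem 6 gives a matching lower bound for halfspaces, including the logarithms.

For the second question, Theorem 8 gives a positive answer for all classes closed under linear contractions of the input. If the complexity of such a class grows linearly with the dimension, our bound is then nearly tight for that individual class. We start with the general result and then turn to specific models.

## Framework

### Notations and Problem Setup

Let $\mathcal G$ be a class of functions $g:\mathcal X\times\mathcal Y\to[0,1]$, where $\mathcal X\subseteq\mathbb R^d$. Typically $g(x,y)=\ell(h(x),y)$ for a hypothesis $h$ and a rescaled bounded loss $\ell$. We observe $N$ i.i.d. examples, write $E[g]$ and $\hat E[g]$ for the true and empirical means, and put

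$$\Delta_N=E\sup_{g\in\mathcal G}\big(E[g]-\hat E[g]\big),\qquad \|f\|_{N,p}=(\hat E|f|^p)^{1/p},\qquad \tau=\sqrt{\frac{\log(1/\delta)}{2N}}.$$

Throughout, $p\in\{1,2\}$, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants, which $\lesssim$ and $\asymp$ hide. As usual, suprema and selections are assumed measurable.

The empirical Rademacher complexity is $\hat{\mathcal R}_N(\mathcal F)=E_\sigma\sup_{f\in\mathcal F}\frac1N\sum_n\sigma_nf(x_n,y_n)$, with independent uniform signs $\sigma_n$. We use three standard facts (Mohri, Rostamizadeh, and Talwalkar 2012):

- **Symmetrisation:** $\Delta_N\le2E\hat{\mathcal R}_N(\mathcal G)$.
- **McDiarmid's inequality:** if changing one example changes a statistic by at most $1/N$, then the statistic exceeds its mean by more than $\tau$ with probability at most $\delta$.
- **Massart's lemma:** $\hat{\mathcal R}_N(\mathcal F)\le\max_{f\in\mathcal F}\|f\|_{N,2}\sqrt{2\log|\mathcal F|/N}$.

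Also, a $[0,1]$-valued class of pseudo-dimension at most $V$, where $V\ge1$, has log covering numbers $\lesssim V\log(e/\epsilon)$ in both empirical norms for $\epsilon\le1$ (Haussler 1995). Its Rademacher complexity is therefore $\lesssim\sqrt{V/N}$.

### Definitions of Concepts

For each $k\le d$, fix a random $k\times d$ matrix $R$, independent of the sample, and an auxiliary class $\mathcal G_R$ of functions $\mathbb R^k\times\mathcal Y\to[0,1]$. Write $(g_R\circ R)(x,y)=g_R(Rx,y)$. We call $R$ Gaussian if its entries are i.i.d. normal with mean $0$ and variance $1/k$.

**Definition 1.** *The empirical distortion at dimension $k$ is*

$$\hat{\mathcal C}_{k,p}=\sup_{g\in\mathcal G}E_R\inf_{g_R\in\mathcal G_R}\|g_R\circ R-g\|_{N,p}.$$

*The distortion $\mathcal C_{k,p}$ is the expectation of the same quantity on a sample of size $2N$.*

Thus $\mathcal C_{k,1}$ is exactly the data-complexity of Kabán (2019). Discarding half of the sample shows that $E\hat{\mathcal C}_{k,p}\le2\mathcal C_{k,p}$.

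**Definition 2.** *Let $\mathcal N_R(\epsilon)$ be the $\epsilon$-covering number of $\mathcal G_R\circ R$ in $\|\cdot\|_{N,p}$. Put $\hat h_{k,p}(\epsilon)=1+E_R\log\mathcal N_R(\epsilon)$, and let $h_{k,p}(\epsilon)$ be its supremum over samples. The compression profiles are*

$$\hat H_p(\epsilon)=\min\{\hat h_{k,p}(\epsilon):\hat{\mathcal C}_{k,p}\le\epsilon\},\qquad H_p(\epsilon)=\min\{h_{k,p}(\epsilon):\mathcal C_{k,p}\le\epsilon\},$$

*with $\min\emptyset=\infty$. For a non-increasing function $H$, define*

$$J_p(H,a)=\int_0^a\min\left\{1,\sqrt{\frac{H(\epsilon)}{N\epsilon^{2-p}}}\right\}d\epsilon .$$

Both profiles are non-increasing. They record the complexity of the cheapest auxiliary class that imitates $\mathcal G$ to a given accuracy. The original class enters only through its distortions.

## Generic Bound

**Theorem 3.** *With probability at least $1-2\delta$, for all $g\in\mathcal G$ and all $k\le d$,*

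$$E[g]\le\hat E[g]+CJ_p(\hat H_p,\hat{\mathcal C}_{k,p})+2E_R\hat{\mathcal R}_N(\mathcal G_R)+3\tau .$$

*For each fixed $k$, the same holds with $J_p(H_p,\mathcal C_{k,p})$ in place of the empirical integral. Moreover,*

$$\Delta_N\le CJ_p(H_p,\mathcal C_{k,p})+2E\,E_R\hat{\mathcal R}_N(\mathcal G_R).$$

Since $J_p(H,a)\le a$, the case $p=1$ contains (1), apart from the constant multiplying the distortion. In effect, (1) takes the first branch of the minimum at every accuracy. For a fixed finite profile, the new term tends to zero with $N$ even when $k$ stays fixed.

The proof uses the chaining method of Dudley (1967). Covers obtained from random approximations also appear in (Daniely and Granot 2019). Suzuki, Abe, and Nishimura (2020) and Turner and Kabán (2022) compare a class with a single compressed class through Rademacher complexities of the differences, which still involve the original class. Here only auxiliary complexities are needed, because of the following lemma.

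**Lemma 4.** *If $\hat H_p(\epsilon)<\infty$, then $\mathcal G$ contains a $10\epsilon$-cover of itself in $\|\cdot\|_{N,p}$ of size at most $\exp(3\hat H_p(\epsilon))$.*

*Proof.* Let $k$ attain $\hat H_p(\epsilon)$. Let $S\subseteq\mathcal G$ be a maximal set with pairwise distances greater than $10\epsilon$. It is finite, and it is a $10\epsilon$-cover.

Call $g\in S$ far if its distance from $\mathcal G_R\circ R$ is at least $4\epsilon$. By Markov's inequality, each $g$ is far with probability at most $1/4$. Hence more than half of $S$ is far with probability at most $1/2$. Also, $1+\log\mathcal N_R(\epsilon)>3\hat H_p(\epsilon)$ has probability at most $1/3$.

Fix an $R$ for which neither event occurs. Each element that is not far lies within $5\epsilon$ of a centre of a minimal $\epsilon$-cover of $\mathcal G_R\circ R$, and no two elements share a centre. Hence $|S|\le2\mathcal N_R(\epsilon)\le\exp(3\hat H_p(\epsilon))$. $\square$

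*Proof of Theorem 3.* We first discretise the integral. For $a>0$ and non-increasing $H$, put $\epsilon_j=2^{-j}a$ and $w_j=(H(\epsilon_j)/(N\epsilon_j^{2-p}))^{1/2}$. Then

$$\inf_{L\ge-1}\Big\{\epsilon_L+\sum_{j=0}^L\epsilon_jw_j\Big\}\le2J_p(H,a).\tag{2}$$

To see this, note that the integrand is non-increasing. Take $L$ to be the last index with $w_L<1$, or $L=-1$ if $w_0\ge1$. Each summand is at most twice the integral over $(\epsilon_{j+1},\epsilon_j]$, and $\epsilon_L$ is twice the integral over $(0,\epsilon_{L+1}]$. If every $w_j<1$, let $L\to\infty$.

Next we show that, on every sample,

$$\hat{\mathcal R}_N(\mathcal G)\le E_R\hat{\mathcal R}_N(\mathcal G_R)+CJ_p(\hat H_p,\hat{\mathcal C}_{k,p}).\tag{3}$$

Let $a=\hat{\mathcal C}_{k,p}$ and $H=\hat H_p$. For each $g$ and $R$, choose $g_R$ within $\eta>0$ of the infimum in Definition 1, and put $\bar g=E_R[g_R\circ R]$. By convexity, $\|g-\bar g\|_{N,p}\le a+\eta$, and the class of all $\bar g$ has Rademacher complexity at most $E_R\hat{\mathcal R}_N(\mathcal G_R)$. If $a=0$, letting $\eta\to0$ proves (3). Otherwise take $\eta=a$.

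Fix $L\ge0$ with $H(\epsilon_L)<\infty$. Let $g_j$ be a nearest point to $g$ in the cover that Lemma 4 gives for $\epsilon_j$. Write

$$g=\overline{g_0}+(g_0-\overline{g_0})+\sum_{j=1}^L(g_j-g_{j-1})+(g-g_L).$$

Regard $g_0-\overline{g_0}$ as the difference at level $0$. As $g$ varies, the difference at level $j$ ranges over at most $e^{6H(\epsilon_j)}$ functions. Each is $[-1,1]$-valued and has $p$-norm at most $30\epsilon_j$, so its $2$-norm is at most $(30\epsilon_j)^{p/2}$. By Massart's lemma, level $j$ contributes at most $C\epsilon_jw_j$. The remainder $g-g_L$ contributes at most $10\epsilon_L$. Thus

$$\hat{\mathcal R}_N(\mathcal G)\le E_R\hat{\mathcal R}_N(\mathcal G_R)+C\Big(\epsilon_L+\sum_{j=0}^L\epsilon_jw_j\Big).$$

This also holds for $L=-1$, by writing $g=\bar g+(g-\bar g)$. Now (2) gives (3).

To pass to the expected distortions, we show that

$$EJ_p(\hat H_p,\hat{\mathcal C}_{k,p})\lesssim J_p(H_p,\mathcal C_{k,p}).\tag{4}$$

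This is trivial if $\mathcal C_{k,p}=0$. Otherwise take $a=\mathcal C_{k,p}$ and $H=H_p$. Fix $L\ge-1$ for which the sum in (2) is finite, and let $k_j$ attain $H(\epsilon_j)$ for $0\le j\le L$. Put $b_{-1}=\hat{\mathcal C}_{k,p}$ and $b_j=\max\{\epsilon_j,\hat{\mathcal C}_{k_j,p}\}$, so that $Eb_j\le3\epsilon_j$ for all $j\ge-1$.

For $b_L<\epsilon<b_{-1}$, let $j$ be the first index with $b_j\le\epsilon$. Then $\epsilon<b_{j-1}$ and $\hat H_p(\epsilon)\le H(\epsilon_j)$. Therefore

$$J_p(\hat H_p,b_{-1})\le b_L+2\sum_{j=0}^Lb_{j-1}^{p/2}\sqrt{H(\epsilon_j)/N}.$$

Jensen's inequality and (2) give (4).

Symmetrisation, (3) and (4) give the bound on $\Delta_N$. By McDiarmid's inequality, with probability at least $1-\delta$ the supremum of $E[g]-\hat E[g]$ is at most $\Delta_N+\tau$. A second application, to $-\hat{\mathcal R}_N(\mathcal G)$ or to $-E_R\hat{\mathcal R}_N(\mathcal G_R)$, gives the two high probability statements. The first is simultaneous in $k$ because (3) holds on every sample. $\square$

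For parametric auxiliary classes, the sum of the two terms in (1) can now be replaced by a product. Define

$$\Gamma_N=\max_{k\le\min(N,d)}\ \mathcal C_{k,2}\sqrt{k/N}.$$

**Corollary 5.** *Suppose that for each $k$ the auxiliary class has pseudo-dimension at most $mk$, where $m\ge1$, and that $\mathcal C_{d,2}=0$. Then*

$$\Delta_N\lesssim\sqrt m\,\big(\Gamma_N+N^{-1/2}\big)\log^{3/2}(eN).$$

*Proof.* Put $\gamma=\max\{\Gamma_N,N^{-1/2}\}$. For $\gamma\le\epsilon\le1$, the choice $k=\min\{d,\lceil N\gamma^2/\epsilon^2\rceil\}$ satisfies $k\le N$ and $\mathcal C_{k,2}\le\epsilon$. Hence $H_2(\epsilon)\lesssim mN\gamma^2\epsilon^{-2}\log(e/\epsilon)$, and

$$J_2(H_2,1)\lesssim\gamma+\sqrt m\,\gamma\int_\gamma^1\frac{\sqrt{\log(e/\epsilon)}}{\epsilon}\,d\epsilon\lesssim\sqrt m\,\gamma\log^{3/2}(eN).$$

Apply Theorem 3 with $k=1$, where the Rademacher term is $\lesssim\sqrt{m/N}$. $\square$

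## Examples

We state the results for $\Delta_N$. Adding $\tau$ turns each upper bound into a uniform guarantee with probability at least $1-\delta$.

### Halfspaces with the 0-1 Loss

Let $\mathcal G$ be the 0-1 loss class of a set of affine halfspaces in $\mathbb R^d$. Take $R$ Gaussian, and let $\mathcal G_R$ be the loss class of all affine halfspaces in $\mathbb R^k$.

Given a non-increasing function $\kappa:(0,1]\to\{6,7,\dots\}$, call the problem *$\kappa$-compressible* if $\mathcal C_{k,1}\le\epsilon$ whenever $\kappa(\epsilon)\le k\le d$.

**Theorem 6.** *For every such $\kappa$ and every $N\ge32$,*

$$\sup\Delta_N\ \asymp\ \Phi_N(\kappa):=\int_0^1\min\left\{1,\sqrt{\frac{\kappa(\epsilon)\log(e/\epsilon)}{N\epsilon}}\right\}d\epsilon .$$

*The supremum is over all $\kappa$-compressible problems, in all dimensions $d$.*

So Theorem 3 extracts everything that the data-complexities guarantee in this model. For distortions of order $k^{-\alpha}$, the comparison is as follows. We evaluate (1) with the estimate $\sqrt{k/N}$ used in (Kabán 2019), and constants may depend on $\alpha$.

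| Decay | Rate from (1) | Exact worst-case rate |
|---|---|---|
| $0<\alpha<1$ | $N^{-\alpha/(2\alpha+1)}$ | $(\log N/N)^{\alpha/(\alpha+1)}$ |
| $\alpha=1$ | $N^{-1/3}$ | $N^{-1/2}\log^{3/2}N$ |
| $\alpha>1$ | $N^{-\alpha/(2\alpha+1)}$ | $N^{-1/2}$ |

For binary losses, Jensen's inequality gives $\mathcal C_{k,2}\le\mathcal C_{k,1}^{1/2}$. The case $\alpha=1$ therefore has $\Gamma_N\lesssim N^{-1/2}$, so the factor $\log^{3/2}(eN)$ in Corollary 5 cannot be reduced.

Kabán and Durrant (2017) and Larsen and Schalburg (2025) also analyse halfspaces by random projection, and the latter avoid paying the projection error additively. Their bounds contain an empirical flipping probability or margin loss, whereas Theorem 6 compares the true and empirical 0-1 errors themselves.

Our lower bound combines blocks of sparse sets at many scales. Sparse sets are a known source of logarithmic factors (Auer and Ortner 2007; Grønlund, Kamma, and Larsen 2020), and we realise them on the classical moment curve.

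*Proof of Theorem 6.* The auxiliary class has pseudo-dimension at most $k+1$, and $\mathcal C_{d,1}=0$. So $H_1(\epsilon)\lesssim\kappa(\epsilon)\log(e/\epsilon)$. Since $\Phi_N(\kappa)\ge N^{-1/2}$, Theorem 3 with $k=1$ gives the upper bound. We prove the lower bound in four steps.

*Choice of scales.* Put $\epsilon_i=4^{-i}$, $\kappa_i=\kappa(\epsilon_i)$ and

$$T_i=\min\{\epsilon_i,\sqrt{i\kappa_i\epsilon_i/N}\}.$$

Splitting the integral at the points $\epsilon_i$ gives $\Phi_N(\kappa)\lesssim\sum_{i\ge1}T_i$.

Select $i=1$, and then repeatedly select the first index at which $\kappa_i$ has at least doubled since the previous selection. If $i$ is selected and $l\ge i$ precedes the next selected index, then $T_l\le2^{i-l}\sqrt{2(1+l-i)}\,T_i$. The selected indices therefore carry a constant fraction of the sum. For these indices define

$$s_i=\left\lfloor\min\{\kappa_i/6,\ N\epsilon_i/(8i)\}\right\rfloor .$$

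If $s_i=0$, then $N4^{-i}<8\cdot2^i$, so $\epsilon_i<4N^{-2/3}$. Such indices contribute $O(N^{-2/3})$ in total, while $s_1\ge1$ and $T_1\ge N^{-1/2}$. Hence the finite set $I$ of selected indices with $s_i\ge1$ satisfies

$$\Phi_N(\kappa)\lesssim\sum_{i\in I}T_i.\tag{5}$$

*Construction.* Give each $i\in I$ its own orthogonal copy of $\mathbb R^{2s_i+1}$, and let $\mathbb R^d$ be their direct sum. Block $i$ consists of the points

$$\eta^i(1,t,\dots,t^{2s_i}),\qquad t=1,\dots,s_i2^i,$$

in its own copy, where $\eta\in(0,1)$ will be chosen below. Divide the block into $s_i$ groups of $2^i$ points. Each point has probability $q_i=\epsilon_i/(8s_i)$, so that $\lambda_i:=Nq_i\ge i$. These probabilities sum to at most $1/8$. The remaining mass is at the origin, and all labels are $+1$.

Let $A$ contain at most one point from each group, and let $A_i$ be its set of parameters $t$ in block $i$. The polynomial $2-2\prod_{a\in A_i}(t-a)^2$ equals $2$ on $A_i$ and is non-positive at all other integers. Multiply its coefficients by $\eta^{-i}$ and concatenate over $i$ to obtain a vector $w_A$.

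On the support, $\langle w_A,x\rangle>1$ holds exactly when $x\in A$. Let $\mathcal G$ consist of the losses of these halfspaces. On the support, these losses equal $1-\mathbb 1_A$.

*Compressibility.* In a sample of size $2N$, the count $B$ of a point in block $l$ satisfies $Ee^B\le e^{4\lambda_l}$. The expected largest count in a group is thus at most $l\log2+4\lambda_l\le5\lambda_l$. It follows that the largest empirical mass that any $A$ has in the blocks $l>i$ has expectation at most

$$\sum_{l\in I,\,l>i}\frac{5s_l\lambda_l}{2N}\le\frac5{12}\epsilon_{i+1}.\tag{6}$$

Let $\epsilon\in(\epsilon_{i+1},\epsilon_i]$ and $\kappa(\epsilon)\le k\le d$. If $i=0$, the constant prediction $-1$ has distortion at most $\epsilon$ by (6).

Otherwise, let $V$ be the sum of the subspaces of the blocks $l\le i$. By the doubling rule, $\dim V\le\sum_{l\in I,\,l\le i}\kappa_l/2\le\kappa_i\le k$. So $R|_V$ is almost surely injective. Consequently there is $u\in\mathbb R^k$ such that $\langle u,Rx\rangle=\langle w_A,x\rangle$ for all $x\in V$, and

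$$\|u\|\le K\eta^{-i}/\sigma_{\min}(R|_V),$$

where $K$ does not depend on $A$ or $\eta$. If there are no later blocks, the distortion is zero. Otherwise, after enlarging $K$, every point of a later block has norm at most $K\eta^{i+1}$, and hence satisfies

$$|\langle u,Rx\rangle|\le K^2\eta\,\|R\|/\sigma_{\min}(R|_V).$$

Choose $\eta$ so small that the right side is at most $1$ with probability at least $1-\epsilon_{i+1}/2$, for each of the finitely many relevant pairs $(i,k)$. On this event the halfspace $\langle u,Rx\rangle>1$ disagrees with the original one only at points of $A$ in later blocks. With (6), this gives $\mathcal C_{k,1}\le\epsilon_{i+1}\le\epsilon$.

*The error.* For $g=1-\mathbb 1_A$, the difference $E[g]-\hat E[g]$ is the empirical mass of $A$ minus its true mass. Its supremum splits over the groups. A group of block $i$ with counts $B_1,\dots,B_{2^i}$ contributes $N^{-1}\max_l(B_l-\lambda_i)_+$.

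Slud (1977) proved the following. If $B$ is binomial with parameters $N$ and $q\le1/4$, and $t$ is an integer with $Nq\le t\le N$, then $\Pr(B\ge t)$ is at least the standard normal tail at $(t-Nq)/\sqrt{Nq(1-q)}$.

Take $t=\lceil\lambda_i+\sqrt{i\lambda_i}/2\rceil$, which is at most $N$ because $i\le\lambda_i\le N/32$. The standardised threshold is at most $\sqrt{i/3}+2$. Hence $\Pr(B_l\ge t)\ge ce^{-i/3}\ge c2^{-i}$.

Multinomial counts satisfy $\Pr(\max_lB_l<t)\le\prod_l\Pr(B_l<t)$ (Mallows 1968). So some count in the group reaches $t$ with probability at least $1-e^{-c}$. The expected contribution of block $i$ is therefore at least a constant times

$$\frac{s_i\sqrt{i\lambda_i}}N=\sqrt{\frac{is_i\epsilon_i}{8N}}\gtrsim T_i.$$

Summing over $I$ and using (5) completes the proof. $\square$

### Generalised Linear Models

Let $\mathcal F$ be a family of functions $f:\mathbb R^q\times\mathcal Y\to[0,1]$ satisfying $|f(u,y)-f(u',y)|\le\|u-u'\|^\beta$, where $0<\beta\le1$. For $B\ge1$, consider

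$$\mathcal G=\{(x,y)\mapsto f(Wx,y):f\in\mathcal F,\ \|W\|_{Fro}\le B\}.$$

Take $R$ Gaussian. Let $\mathcal G_R$ have the same form on $\mathbb R^k$, with no norm constraint.

**Corollary 7.** *If $E\|x\|^2\le1$ and the auxiliary classes have pseudo-dimension at most $mk$, where $m\ge1$, then*

$$\Delta_N\lesssim\sqrt m\,(B^2/N)^{\beta/2}\log^{3/2}(eN).$$

From the same estimates, (1) gives the rate $N^{-\beta/(2\beta+2)}$. For Lipschitz losses the exponent thus improves from $1/4$ to $1/2$. For a single Lipschitz loss of a scalar prediction, the exponent $1/2$ is classical, by contraction. The generic bound now reaches it using only distortions and a dimension count.

*Proof.* The variable $\langle Rw,Rx\rangle$ has mean $\langle w,x\rangle$ and variance $(\|w\|^2\|x\|^2+\langle w,x\rangle^2)/k$. Summing over the rows of $W$ gives $E_R\|WR^TRx-Wx\|^2\le2B^2\|x\|^2/k$.

Choose $g_R(z,y)=f(WR^Tz,y)$. By Jensen's inequality, $\mathcal C_{k,2}\le(2B^2/k)^{\beta/2}$, and so $\Gamma_N\le(2B^2/N)^{\beta/2}$. At $k=d$ the matrix $R$ is almost surely invertible and the distortion vanishes. Apply Corollary 5. $\square$

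### Classifiers with a Learned Metric

We now ask whether the bound is tight for a given class. Let $\mathcal X$ be the unit ball. Call $\mathcal G$ *closed* if $(x,y)\mapsto g(Mx,y)$ belongs to $\mathcal G$ whenever $g\in\mathcal G$ and $\|M\|\le1$.

The Mahalanobis metric learning classes of Verma and Branson (2015) and Kabán (2019) are closed. So is any class of networks whose first layer is constrained only by upper bounds on its spectral, Frobenius or Euclidean row norms. We assume no continuity and no parametric form.

Let $r_N(\rho)$ be the supremum of $\Delta_N$ over distributions with $\|x\|\le\rho$. For $k<d$, take $R$ Gaussian and

$$\mathcal G_R=\{(z,y)\mapsto g(Q\pi(z),y):g\in\mathcal G,\ Q\in\mathbb R^{d\times k},\ \|Q\|\le1\},$$

where $\pi(z)$ is the point of the unit ball nearest to $3z/2$. For a closed class, this is the restriction of $\mathcal G$ to a $k$-dimensional subspace, composed with the fixed map $\pi$. For $k=d$, take $R$ to be the identity and $\mathcal G_R=\mathcal G$.

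**Theorem 8.** *Let $\mathcal G$ be closed, $k\le N$ and $k<d$. For every $g\in\mathcal G$ there is a choice of $g_R\in\mathcal G_R$, depending only on $g$ and $R$, such that for all $\|x\|\le1/2$, all $y$ and all $t>0$,*

$$\Pr_R\big(|g_R(Rx,y)-g(x,y)|>t\big)\le C\exp\left(-\frac{c\,kt^2}{N\,r_N(1)^2}\right).$$

*The right side is read as $0$ if $r_N(1)=0$.*

Thus any bound $r_N(1)\le A/\sqrt N$, however it was proved, forces subgaussian distortion of order $A/\sqrt k$. For linear functions this is the inner product form of the lemma of Johnson and Lindenstrauss (1984), which underlies the passage from margins to low dimension (Arriaga and Vempala 2006; Kamath, Montasser, and Srebro 2020).

Golowich, Rakhlin, and Shamir (2018) and Magen and Shamir (2023) derive error bounds from low rank approximation under specific norm constraints. Our proof goes in the opposite direction, and derives low rank structure from the error bound.

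**Corollary 9.** *Let $\mathcal G$ be closed, and let $\Gamma_N^*$ be the supremum of $\Gamma_N$ over distributions with $\|x\|\le1/2$. Then*

$$\Gamma_N^*\lesssim r_N(1).$$

*If also, for each $k\le d$, the restriction of $\mathcal G$ to a $k$-dimensional subspace has pseudo-dimension at most $mk$, where $m\ge1$, then*

$$r_N(1/2)\lesssim\sqrt m\,\big(\Gamma_N^*+N^{-1/2}\big)\log^{3/2}(eN).$$

*Proof.* Integrating the tail in Theorem 8 gives $E_R|g_R(Rx,y)-g(x,y)|^2\lesssim Nr_N(1)^2/k$ at every point of the smaller ball. Averaging over a sample and using Jensen's inequality gives $\mathcal C_{k,2}\sqrt{k/N}\lesssim r_N(1)$. The second claim is Corollary 5. $\square$

The product therefore bounds the error of each such class from both sides, up to the displayed factors, the term $N^{-1/2}$ and a doubling of the radius.

The proof of Theorem 8 uses the following lemma, which limits how many values contractions can switch independently. Put $A=11\sqrt N\,r_N(1)$.

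**Lemma 10.** *Let $\mathcal G$ be closed, $g\in\mathcal G$ and $1\le n\le N$. For $i\le n$, let $\tilde x_i,a_i,b_i$ lie in the unit ball, with $|g(a_i,y_i)-g(b_i,y_i)|\ge t$. Suppose that for each $I\subseteq\{1,\dots,n\}$ there is a matrix $M_I$ with $\|M_I\|\le1$ that maps $\tilde x_i$ to $a_i$ for $i\in I$, and to $b_i$ for $i\notin I$. Then $t\sqrt n\le A$.*

*Proof.* Give mass $1/(2n)$ to each $(\tilde x_i,y_i)$ and mass $1/2$ to $(0,y_1)$. Let $\nu_i$ be the true mass of the $i$th point minus its empirical mass, with index $0$ for the origin. Over the functions $g(M_I\cdot,\cdot)$, the largest deviation is

$$\nu_0g(0,y_1)+\sum_{i=1}^n\nu_i\frac{g(a_i,y_i)+g(b_i,y_i)}2+\sum_{i=1}^n|\nu_i|\frac{|g(a_i,y_i)-g(b_i,y_i)|}2 .$$

Its expectation is at least $(tn/2)E|\nu_1|$.

Up to sign, $N\nu_1$ is a centred binomial with variance $s^2\ge N/(4n)\ge1/4$. Its fourth moment is at most $3s^4+s^2\le7s^4$, so Hölder's inequality gives $E|N\nu_1|\ge s/\sqrt7$. Hence $r_N(1)\ge t\sqrt{n/N}/(4\sqrt7)$, and $4\sqrt7<11$. $\square$

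*Proof of Theorem 8.* Lemma 10 with $n=1$, applied to the identity and zero matrices, gives $|g(x,y)-g(0,y)|\le A$ on the unit ball. We will take $g_R(z,y)=g(Q\pi(z),y)$ with the same $g$, so the error never exceeds $2A$.

This settles the cases $A=0$ and $k<200$, by taking $Q=0$ and $C$ large. Otherwise put

$$n=\lfloor k/200\rfloor,\qquad t_0=2A/\sqrt n .$$

*Step 1: $g$ depends on few directions.* We claim that there is an orthogonal projection $P$ of rank less than $n$ with

$$|g(x,y)-g(Px,y)|<t_0\qquad\text{for all }\|x\|\le1/2\text{ and all }y.\tag{7}$$

Start from $V_0=\{0\}$. If the projection onto $V_{i-1}$ violates (7) at $(x_i,y_i)$, write $x_i=v_i+u_i$ with $v_i\in V_{i-1}$ and $0\ne u_i\perp V_{i-1}$. Then set $V_i=V_{i-1}+\mathrm{span}(u_i)$.

Suppose this continues for $n$ steps. Since $2n\le d$, there is a matrix $U$ that maps $V_n$ isometrically into $V_n^\perp$ and vanishes on $V_n^\perp$. Let $\Pi$ project onto $V_n$, and let $\Pi_I$ project onto $\mathrm{span}\{u_i:i\in I\}$. Define

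$$\tilde x_i=\sqrt2\,(v_i+Uu_i),\qquad M_I=(\Pi+\Pi_IU^T)/\sqrt2 .$$

Then $\|\tilde x_i\|=\sqrt2\|x_i\|\le1$. Also $M_IM_I^T=(\Pi+\Pi_I)/2$, so $\|M_I\|\le1$. Because the $u_i$ are orthogonal, $M_I\tilde x_i=v_i+\Pi_Iu_i$ equals $x_i$ for $i\in I$ and $v_i$ otherwise. Lemma 10 gives $t_0\sqrt n\le A$, a contradiction. This proves the claim.

*Step 2: harmful perturbations form matrices of large norm.* Fix $\|x\|\le1/2$, a label $y$ and $t\in[t_0,A]$. Put $a=Px$ and $l=\lfloor A^2/t^2\rfloor+1$. Then

$$t\sqrt l>A,\qquad l\le2A^2/t^2\le n/2 .$$

Call $z$ *bad* if $\|z\|>1/2$, or if $\|z\|\le1/2$ and $|g(a+z,y)-g(a,y)|\ge t$. We claim that any matrix with $l$ bad columns $z_1,\dots,z_l$ has norm greater than $1/2$.

Suppose not. Then each column has norm at most $1/2$, and is bad for the second reason. Take orthonormal vectors $e_0,\dots,e_l$ in $\mathbb R^d$, and set

$$\tilde x_i=(e_0+e_i)/\sqrt2,\qquad M_I=\sqrt2\Big(ae_0^T+\sum_{i\in I}z_ie_i^T\Big).$$

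We have $\|M_I\|^2=2\|aa^T+\sum_{i\in I}z_iz_i^T\|\le1$. Moreover, $M_I\tilde x_i$ equals $a+z_i$ for $i\in I$ and $a$ otherwise. Since $t\sqrt l>A$, this contradicts Lemma 10.

*Step 3: the projection error is rarely bad.* Let $Z=PR^TRx-a$, and let $\mathbf Z$ have $l$ independent copies of $Z$ as its columns. By Step 2,

$$\Pr(Z\text{ is bad})^l\le\Pr(\|\mathbf Z\|>1/2).\tag{8}$$

If $P=0$, the right side is zero. Otherwise, let $u$ be a unit vector in the range of $P$. Then $\langle u,Z\rangle=\langle Ru,Rx\rangle-\langle u,x\rangle$ is an average of $k$ independent copies of

$$X=\|x\|\big(\omega(\xi_1^2-1)-(1-\omega)(\xi_2^2-1)\big),$$

for some $\omega\in[0,1]$ and independent standard normals $\xi_1,\xi_2$.

We have $\log Ee^{\mu(\xi_1^2-1)}\le2\mu^2$ for $|\mu|\le1/4$. Hence $\log Ee^{\lambda X}\le\lambda^2/2$ for $|\lambda|\le1/2$. For any unit vector $\theta\in\mathbb R^l$, it follows that

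$$\log E\exp(\lambda u^T\mathbf Z\theta)\le\lambda^2/(2k)\qquad\text{for }|\lambda|\le k/2.$$

Taking $\lambda=k/4$ gives $\Pr(u^T\mathbf Z\theta\ge1/4)\le e^{-k/32}$.

The two unit spheres have $1/4$-nets of sizes at most $9^n$ and $9^l$, and $\|\mathbf Z\|$ is at most twice the maximum of $u^T\mathbf Z\theta$ over these nets (Vershynin 2018, Chapter 4). So the right side of (8) is at most $9^{n+l}e^{-k/32}\le9^le^{-k/64}$. Taking $l$th roots,

$$\Pr(Z\text{ is bad})\le9e^{-k/(64l)}\le9\exp\big(-kt^2/(128A^2)\big).\tag{9}$$

*Step 4: the auxiliary function.* Take $Q=\frac23PR^T$ if this matrix has norm at most $1$, and $Q=0$ otherwise.

On a fixed subspace of dimension at most $n$, the norm of $R$ exceeds $1+\sqrt{n/k}+s$ with probability at most $e^{-ks^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Apply this with $s=1/4$ to the range of $P$ and to the span of $x$. Except with probability $2e^{-k/32}$, we obtain $\|PR^T\|\le4/3$ and $\|Rx\|\le2/3$, and therefore $Q\pi(Rx)=a+Z$.

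Combining this with (7) and (9), for $t_0\le t\le A$,

$$\Pr_R\big(|g_R(Rx,y)-g(x,y)|>2t\big)\le11\exp\big(-kt^2/(128A^2)\big).$$

For $t>A$ the probability is zero. For $t<t_0$ we have $kt^2/A^2\le1600$, so the inequality holds once $11$ is replaced by a larger constant. Substituting the definition of $A$ completes the proof. $\square$

## Conclusions

Using random projections of all dimensions together replaces the distortion term in (1) by a smaller integral, and improves the resulting rates by polynomial factors. For halfspaces the new bound is optimal for every prescribed decay of the data-complexity. For classes closed under contractions, good generalisation in turn forces compressibility.

Two gaps remain in the comparison for an individual class. Corollary 9 loses a logarithmic factor and a factor of two in the radius, and its upper bound requires the pseudo-dimension to grow at most linearly in $k$. The logarithm is necessary for general classes, but we do not know whether it is necessary for closed ones.

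## References

Arriaga, R. I., and Vempala, S. 2006. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning* 63:161–182.

Auer, P., and Ortner, R. 2007. A new PAC bound for intersection-closed concept classes. *Machine Learning* 66:151–163.

Daniely, A., and Granot, E. 2019. Generalization bounds for neural networks via approximate description length. arXiv:1910.05697.

Davidson, K. R., and Szarek, S. J. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 317–366.

Dudley, R. M. 1967. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Functional Analysis* 1:290–330.

Golowich, N.; Rakhlin, A.; and Shamir, O. 2018. Size-independent sample complexity of neural networks. In *COLT*.

Grønlund, A.; Kamma, L.; and Larsen, K. G. 2020. Near-tight margin-based generalization bounds for support vector machines. In *ICML*.

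Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combinatorial Theory A* 69:217–232.

Johnson, W. B., and Lindenstrauss, J. 1984. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26:189–206.

Kabán, A. 2019. Dimension-free error bounds from random projections. In *AAAI*.

Kabán, A., and Durrant, R. J. 2017. Structure-aware error bounds for linear classification with the zero-one loss. arXiv:1709.09782.

Kabán, A., and Reeve, H. 2024. Structure discovery in PAC-learning by random projections. *Machine Learning*. doi:10.1007/s10994-024-06531-0.

Kamath, P.; Montasser, O.; and Srebro, N. 2020. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *COLT*.

Larsen, K. G., and Schalburg, N. 2025. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692.

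Magen, R., and Shamir, O. 2023. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475.

Mallows, C. L. 1968. An inequality involving multinomial probabilities. *Biometrika* 55:422–424.

Mohri, M.; Rostamizadeh, A.; and Talwalkar, A. 2012. *Foundations of Machine Learning*. MIT Press.

Slud, E. V. 1977. Distribution inequalities for the binomial law. *Annals of Probability* 5:404–412.

Suzuki, T.; Abe, H.; and Nishimura, T. 2020. Compression based bound for non-compressed network: Unified generalization error analysis of large compressible deep neural network. In *ICLR*.

Turner, A. J., and Kabán, A. 2022. Approximability and generalisation. arXiv:2203.07989.

Verma, N., and Branson, K. 2015. Sample complexity of learning Mahalanobis distance metrics. In *NIPS*.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
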